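# The fraction of band-limited signals that are of minimum phase and implications for capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, among the periodic band-limited signals with $N$ complex degrees of freedom and a given power, the fraction that are of minimum phase is $2^{-kN+o(N)}$, for a constant $k$ with $1.26<k<1.75$. We apply this result to transmission under an average power constraint, with white Gaussian noise added before detection. In the limit of long period followed by high signal-to-noise ratio, minimum phase signalling loses exactly $k$ bits per degree of freedom with respect to Shannon's capacity, whether the receiver detects the field or only its intensity.

## I. Introduction

A single-sideband field that does not vanish and does not wind around the origin is of minimum phase, so its intensity determines it up to a constant phase [1]. This is the basis of the Kramers–Kronig (KK) receiver [2]. Every band-limited field shares its intensity with a minimum phase one, and it was therefore argued in [1] that a direct detection system gives up no symbols by using only these signals. From constellations confined to one quadrant, the capacity was conjectured to be about two bits below that of a coherent system. A loss of about two bits is also quoted for KK receivers in recent work [5]. With unrestricted inputs, on the other hand, direct detection loses at most one bit [3], [4].

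In the presence of noise, what matters is the volume that the signals occupy. What fraction of all band-limited signals is of minimum phase? We have not found this question in the literature. Large deviations for the zeros of random polynomials [6] concern the scale $e^{-N^2}$ and do not resolve it. Concentration of the number of real zeros [7] gives exponential bounds with no explicit rate.

We prove that, for signals of period $N$ Nyquist intervals, the fraction has a well-defined exponential rate, between 1.26 and 1.75 bits per sample. We also prove that, when Gaussian noise is added before detection, this rate is the exact capacity loss at high signal-to-noise ratio (SNR). The loss is thus less than two bits, but more than that of direct detection with unrestricted inputs. We do not obtain the rate in closed form.

The paper is organized as follows. Section II bounds the fraction. Section III shows that weak noise does not change the exponential rate, and deduces that the rate exists. Section IV derives the capacity. We then evaluate the constants and restate the result for causal filters.

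## II. The fraction of minimum phase signals

We take the inverse bandwidth as the unit of time. As in [3], we consider fields of period $N=n+1\ge3$,
$$E(t)=p(e^{-2\pi it/N}),\qquad p(z)=\sum_{k=0}^n a_kz^k .$$
We write $\langle\cdot\rangle$ for the average over $|z|=1$, so that the power is $\|p\|^2=\langle|p|^2\rangle=\sum|a_k|^2$. By the argument principle, the condition of [1] says that $p$ has no zeros in $|z|\le1$. Let $\Omega_n$ be the set of such $p$.

Let $Z$ be the polynomial with independent circular complex Gaussian coefficients of variance $1/N$. Its $N$ samples at integer times are independent and of unit variance. Since $\Omega_n$ is a cone, the fraction of any sphere $\|p\|=\text{const}$ that it occupies is
$$P_n=\mathbb P(Z\in\Omega_n),\qquad\text{and we set}\qquad \kappa_n=-\frac1N\log P_n .$$
Logarithms are natural. The symbols $h$, $H$, $H_b$, $D$ and $I$ denote differential entropy, entropy, binary entropy, relative entropy and mutual information. Absolute constants are denoted by $C$.

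For a set $\theta$ of $n$ points of $\mathbb R/2\pi\mathbb Z$, define
$$X_\theta(x)=\pm\prod_j2\sin\frac{x-\theta_j}2,\qquad \Delta(\theta)=\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}| .$$
The two extreme Fourier coefficients of $X_\theta$ have modulus one, so $\|X_\theta\|^2=2(1+\rho_\theta)$ with $0\le\rho_\theta<4^n$. Integrals in $d\theta$ run over unordered sets. The notation $\theta\bowtie\phi$ means that the two sets strictly interlace.

**Lemma 1.** *With $K=\Gamma(N/2)\pi^{-N/2}$, so that $K^2=e^{o(n)}(n/2\pi e)^n$,*
$$2P_n=K^2\iint_{\theta\bowtie\phi}\frac{\Delta(\theta)\Delta(\phi)}{\|X_\theta\|^N\|X_\phi\|^N}\,d\theta\,d\phi. \tag{1}$$

*Proof.* Write $e^{-inx/2}p(e^{ix})=X(x)+iY(x)$. Here $X$ and $Y$ lie in the $N$-dimensional space $\mathcal V$ of real trigonometric sums with frequencies $-n/2,\dots,n/2$. For $p=Z$ they are independent isotropic Gaussian vectors. By the Hermite–Biehler theorem, $X$ and $Y$ have $n$ real zeros each, strictly interlacing, if and only if one of $X\pm iY$ corresponds to a member of $\Omega_n$. This event has probability $2P_n$.

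An orthonormal basis of $\mathcal V$ is a unitary basis of its complexification. The Vandermonde Jacobian from zeros to coefficients therefore gives, for $X=cX_\theta$ with $c$ real,
$$dX=|c|^n\Delta(\theta)\,dc\,d\theta. \tag{2}$$
Integrating the Gaussian density over $c$ leaves $K\Delta(\theta)\|X_\theta\|^{-N}d\theta$. ∎

To bound (1) from above, we need a maximum entropy inequality that accounts for positivity. Put
$$\alpha=\frac2\pi,\qquad A=\frac{\pi\sqrt e}2\Big(\frac\pi2-1\Big)^{-(1-\alpha)/2}>e .$$

**Lemma 2.** *A bounded random vector $u$ with a density on $[0,\infty)^d$ satisfies*
$$e^{h(u)}\le A^d\prod_j(\mathbb Eu_j)^\alpha\,(\det\operatorname{Cov}u)^{(1-\alpha)/2}.$$

*Proof.* Let $d=1$. Condition a standard normal variable to exceed $x$, and subtract $x$. Let $m,v,h$ be the mean, variance and entropy of the result, and let $\lambda=m+x$. Differentiation in $x$ gives
$$v=1-\lambda m,\quad m'=-v,\quad v'=\lambda(v-m^2),\quad h'=-\lambda(v+m^2)/2 .$$
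Moreover $v$ is decreasing [8], and $v(0)=1-\alpha$.

These laws and their dilates have quadratic log-densities. Each is therefore the unique entropy maximizer on $[0,\infty)$ for its mean and variance. Consequently $v/m^2$ is injective in $x$, and it increases from $0$ to $1$. The scale-invariant quantity $\Psi=h-\alpha\log m-\frac{1-\alpha}2\log v$ satisfies
$$\Psi'=\tfrac12\,[v-(1-\alpha)]\,[\log(v/m^2)]',$$
so $\Psi\le\Psi(0)=\log A$. This proves the case $\operatorname{Var}u<(\mathbb Eu)^2$. In the remaining case, $e^{h(u)}\le e\,\mathbb Eu$ suffices.

For $d>1$, apply this to $u_j$ given $u_1,\dots,u_{j-1}$, and use the chain rule and Jensen's inequality. The mean conditional variances are at most the linear prediction error variances, whose product is $\det\operatorname{Cov}u$. ∎

**Theorem 1.** *Let $A_1=A(2/e)^{(1+\alpha)/2}(4\pi)^{\alpha/6-1/2}$. Then*
$$\liminf\kappa_n\ge\kappa_-:=H_b(2\alpha/3)-\log A_1 .$$

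*Proof.* For $\rho,\rho'\ge1/n$, let $G(\rho,\rho')$ be the integral of $\Delta(\theta)\Delta(\phi)$ over the region $\theta\bowtie\phi$, $\rho_\theta\le\rho$, $\rho_\phi\le\rho'$. All $o(n)$ terms below are uniform in $\rho,\rho'$.

Fix $\theta$. As in [9], we parametrize the interlacing functions by residues. Up to sign, they are
$$Y=X_\theta(x)\Big[u_0+\sum_{j=1}^nu_j\cot\frac{x-\theta_j}2\Big],\qquad u_1,\dots,u_n>0 .$$
Since $\partial X_\theta/\partial\theta_j=-\frac12X_\theta\cot\frac{x-\theta_j}2$, equation (2) shows that the linear map $u\mapsto Y$ has Jacobian $2^n\Delta(\theta)$. The extreme coefficients of $Y$ have modulus $|u_0+i\sum_{j\ge1}u_j|$.

Let $\mathcal K$ be the set of such $Y$ for which this modulus is at most $1$ and the other $n-1$ coefficients have total power at most $2\rho'$. For each admissible $\phi$, it contains $cX_\phi$ for $0<c\le1$, with a suitable sign. By (2), the integral of $\Delta(\phi)$ is at most $N\operatorname{vol}\mathcal K$.

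Take $Y$ uniform on $\mathcal K$. Hadamard's inequality and the inequality of the means give $\det\operatorname{Cov}Y\le[2\rho'/(n-1)]^{n-1}$. We also have $0\le1+u_0\le2$ and $\prod_{j\ge1}\mathbb Eu_j\le n^{-n}$. Lemma 2, applied to $(1+u_0,u_1,\dots,u_n)$, yields
$$\operatorname{vol}\mathcal K=2^n\Delta(\theta)e^{h(u)}\le e^{o(n)}\Big[A\Big(\frac2n\Big)^{\alpha}\Big(\frac{2\rho'}n\Big)^{(1-\alpha)/2}\Big]^n\Delta(\theta)^\alpha .$$

It remains to integrate $\Delta^{1+\alpha}=(\Delta^4)^{\alpha/3}\Delta^{1-\alpha/3}$ over $\rho_\theta\le\rho$. Dyson's integral [10] is
$$\int\Delta^4d\theta=\frac{\pi^n(2n)!}{n!}=e^{o(n)}\Big(\frac{4\pi n}e\Big)^n .$$
Equation (2) and the volume of an $(n-1)$-dimensional ball of radius $\sqrt{2\rho}$ give
$$\int_{\rho_\theta\le\rho}\Delta\,d\theta\le e^{o(n)}\Big(\frac{4\pi e\rho}n\Big)^{n/2}.$$
By Hölder's inequality,
$$G(\rho,\rho')\le e^{o(n)}\Big[\frac{4\pi e}nA_1\,\rho^{1/2-\alpha/6}\rho'^{(1-\alpha)/2}\Big]^n .$$

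Since $G$ is symmetric, we may take the geometric mean of this bound and its transpose. Both exponents then become $\vartheta/2$, where $\vartheta=1-2\alpha/3$. Split (1) into $O(n^4)$ pieces, using the thresholds $e^{j/n}-1$, $j\ge1$, for $\rho_\theta$ and $\rho_\phi$. We obtain
$$P_n\le e^{o(n)}\Big[A_1\sup_{\rho>0}\frac{\rho^\vartheta}{1+\rho}\Big]^n=e^{o(n)}\big[A_1e^{-H_b(\vartheta)}\big]^n .\qquad∎$$

For the opposite bound we construct two random interlacing sets. Each of them, taken alone, is a lattice with independent displacements.

**Theorem 2.** *We have $\limsup\kappa_n\le\kappa_+$, where*
$$\kappa_+=\log\Big(\frac{\sqrt{8e}}\pi\cosh\frac\pi{\sqrt6}\Big)+\sum_{k\ge1}\frac{32\,\zeta(2k)\,(1-4^{-k-1})}{k(2k+1)(2k+2)(2k+3)(2k+4)} .$$

*Proof.* For each $k$ modulo $2n$, draw independently a fair coin and a point $(U_k,U_k')$ uniform on the triangle $U,U'>0$, $U+U'<1$. According to the coin, set $\xi_k=U_k$ or $\xi_k=-U'_{k-1}$. The points $\pi(k+\xi_k)/n$ are in cyclic order. Hence the set $\theta$ of those with $k$ even interlaces the set $\phi$ of those with $k$ odd.

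The $\xi_k$ of one parity use disjoint sets of draws. They are therefore independent, with density $1-|\xi|$ on $(-1,1)$ and variance $1/6$. Jensen's inequality applied to (1) gives
$$\log2P_n\ge2\log K+h(\theta,\phi)+2\,\mathbb E\log\Delta(\theta)-N\log\mathbb E\|X_\theta\|^2. \tag{3}$$

The pair $(\theta,\phi)$ determines $\xi$, and $\xi$ determines the coins. Both coordinates of a triangle are used with probability $1/4$, and then contribute entropy $-\log2$. Exactly one is used with probability $1/2$, and then contributes $\frac12-\log2$. Adding $\log 2$ for each coin,
$$h(\theta,\phi)=2n\Big[\log\frac\pi n+\frac{1+\log2}4\Big].$$

Let $\Lambda=(\xi_2-\xi_0)/2$. From $\prod_{j=0}^{n-1}|2\sin[\pi(j+\Lambda)/n]|=|2\sin\pi\Lambda|$ we obtain
$$\frac2n\,\mathbb E\log\Delta=\mathbb E\log\frac{\sin\pi\Lambda}{\sin(\pi\Lambda/n)}\ge\log n-\sum_{k\ge1}\frac{\zeta(2k)}k\,\mathbb E\Lambda^{2k}.$$
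The variable $\Lambda$ is distributed as a sum of four independent uniform variables on $(-\frac14,\frac14)$. Its moments turn the last series into the one in the statement.

Finally, define $s>0$ by $\mathbb E\cos(\pi\xi_0/n)=1/\cosh s$, so that $ns\to\pi/\sqrt6$. By independence,
$$\mathbb EX_\theta(x)^2=\prod_{j=1}^n\Big[2-\frac{2\cos(x-2\pi j/n)}{\cosh s}\Big]=\frac{2\cosh ns-2\cos nx}{\cosh^ns}.$$
Hence $\mathbb E\|X_\theta\|^2\to2\cosh(\pi/\sqrt6)$. Substitution in (3) completes the proof. ∎

## III. The effect of noise

At a fixed SNR, noise creates windings in a long signal, and the received fields could fill a much larger volume than $\Omega_n$. We now show that, for weak noise, the exponential rate is unchanged.

For a random polynomial $x$ of finite mean power, put $\mathcal H(x)=h(x)/N-\log(\pi e/N)$. With $Z$ independent of $p$,
$$\frac{D(x\|Z)}N=\mathbb E\|x\|^2-1-\mathcal H(x),\qquad\frac{I(p;p+\varepsilon Z)}N=\mathcal H(p+\varepsilon Z)-\log\varepsilon^2, \tag{4}$$
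and $\mathcal H(p+\varepsilon Z)$ is nondecreasing in $\varepsilon$. If $x\in\Omega_n$ almost surely, then $D(x\|Z)\ge N\kappa_n$. Rescaling $x$ to unit power gives
$$\mathcal H(x)\le-\kappa_n+\log\mathbb E\|x\|^2. \tag{5}$$
Equality holds for $Z$ conditioned on $\Omega_n$. We call this signal $Z_n^\Omega$. It has unit mean power.

The main difficulty comes from deep fades, which we measure with a functional of Szegő type. A strictly positive trigonometric polynomial $J$ of degree at most $n$ equals $|q|^2$ for some $q=c\prod_{j=1}^n(1-\zeta_jz)\in\Omega_n$. Let $\ell_k$ be the Fourier coefficients of $\log J$. We define
$$R(J)=n\ell_0-\sum_{k\ge1}k|\ell_k|^2=n\log|c|^2+\sum_{i,j}\log|1-\zeta_i\bar\zeta_j|,$$
$$w_J(z)=n-\sum_k|k|\ell_kz^k=\sum_j\frac{1-|\zeta_j|^2}{|1-\zeta_jz|^2},\qquad|z|=1,$$
where the second forms follow by expanding $\log q$. We have $w_J>0$, $\langle w_J\rangle=n$ and $R(J)\le n\log\langle J\rangle$.

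The functional $R$ is concave and quadratic in $\log J$, with gradient $w_J$. For $v=\log(J'/J)$ this gives
$$R(J')-R(J)=\tfrac12\langle(w_J+w_{J'})v\rangle\le\langle w_Jv\rangle. \tag{6}$$
In particular $R$ is increasing in $J$, and for $\eta>0$
$$\langle w_J\log(1+\eta/J)\rangle\le2[R(J+\eta)-R(J)]. \tag{7}$$

**Lemma 3.** *If $D(x\|Z)<\infty$, then $\mathbb ER(|x|^2)\ge-2D(x\|Z)-CN$.*

*Proof.* By the variational formula for $D$, it suffices to show that $\mathbb Ee^{-R(|Z|^2)/2}\le C^n$. Let $z_j$ be the zeros of $Z$, in random order, and put $\mu_j=\max(1,|z_j|)$. For $J=|Z|^2$ we may take $c=a_n\prod\mu_j$, which satisfies $|c|\le\|Z\|$. The number $\zeta_j$ is whichever of $\bar z_j$ and $1/z_j$ lies in the disc. Put
$$d_j=1-|\zeta_j|^2,\qquad Q=\prod_{i\ne j}\frac{|z_i-z_j|}{\mu_i\mu_j},\qquad dm=\prod_j\frac{d^2z_j}{\mu_j^4}.$$
Each factor of $Q$ is at most $|1-\zeta_i\bar\zeta_j|$, so $e^R\ge|c|^{2n}Q\prod d_j$. The law of $(c,z_1,\dots,z_n)$ is bounded by $(N/\pi)^Ne^{-N|c|^2}|c|^{2n}Q\,d^2c\,dm/n!$.

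Let $\omega(d)=(nd)^{1/2}+(nd)^{-1/2}$. Integration over $c$ and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{-R/2}\le C^n\Big(\int Q\prod_j\omega(d_j)\,dm\Big)^{1/2}\Big(\int\frac{dm}{\prod_jd_j\,\omega(d_j)}\Big)^{1/2}.$$
The second integral is at most $(2\pi^2)^n$. Expanding the Vandermonde determinant shows that the first equals $n!\prod_{k=1}^n\pi(t_k+t_{n+1-k})$, where
$$t_k=\int_0^1(1-u)^{k-1}\omega(u)\,du\le C\sqrt n\,k^{-3/2}.$$
Since $\prod_k\min(k,n+1-k)\ge n!/2^n$, the first integral is at most $C^n$. ∎

The next lemma bounds the entropy of a noisy minimum phase signal in terms of its fades.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $q\in\Omega_n$ be random, of finite mean power, and suppose that $\delta=C_0N^{-1}\mathbb E[R(|q|^2+\varepsilon^2)-R(|q|^2)]$ is finite. Then*
$$\mathcal H(q+\varepsilon Z)\le-\kappa_n+\delta+2\sqrt\delta+2\log\Big(\sqrt{\mathbb E\|q\|^2+\varepsilon^2}+\varepsilon\sqrt\delta\Big).$$

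*Proof.* First fix $q$, and put $J=|q|^2$ and $r=Z/q$. Bernstein's inequality for rational functions [11] states that $|r'|\le w_J\max|r|$ on the unit circle, for any numerator of degree at most $n$.

Place $7n$ points on the circle, equally spaced for the measure $w_J|dz|$, whose mass is $2\pi n$. Since $\pi/7<1/2$, the maximum of $|r|$ on the circle is at most twice its maximum on these points. Suppose that $|\mathrm{Re}\,r|$ and $|\mathrm{Im}\,r|$ are at most $1/(3\varepsilon)$ at all of them. Then $q+\varepsilon Z\in\Omega_n$ by Rouché's theorem.

Each of these conditions has probability at least $(1+\varepsilon^2/J)^{-C}$, with $J$ evaluated at the point concerned. By Šidák's inequality [12], the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Averaging over the offset of the points and using (7),
$$-\log\mathbb P(q+\varepsilon Z\in\Omega_n\mid q)\le C\langle w_J\log(1+\varepsilon^2/J)\rangle\le C_0[R(J+\varepsilon^2)-R(J)].$$

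Now let $y=q+\varepsilon Z$. Given $q$, draw $y'$ from the law of $y$ conditioned on $\Omega_n$. The conditional relative entropy has mean at most $N\delta$, so $D(y'\|y)\le N\delta$. Talagrand's inequality [13] states that $W_2^2\le2\sigma^2D$ for a Gaussian law of variance $\sigma^2$ per real coordinate. Applied given $q$, it provides a coupling with $\mathbb E\|y-y'\|^2\le\varepsilon^2\delta$.

We compare the two entropies through this coupling, in the spirit of [14]. Let $F_a$ be the density of $q+\varepsilon\sqrt{1+a}\,Z$. The inequality $\|y-x\|^2/(1+a)\le\|y'-x\|^2+\|y-y'\|^2/a$, valid for all $x$, gives
$$F_0(y')\le(1+a)^Ne^{N\|y-y'\|^2/(a\varepsilon^2)}F_a(y).$$
Since $\mathbb E\log F_a(y)\le-h(y)$,
$$-h(y')=D(y'\|y)+\mathbb E\log F_0(y')\le N(\delta+a+\delta/a)-h(y).$$
Take $a=\sqrt\delta$ and apply (5) to $y'$. ∎

Fades far below the noise level can make $\delta$ large. We show next that they can be filled at a negligible cost.

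Consider random polynomials $p_n$ of bounded mean power, with $n\to\infty$ along some sequence. Their *local fields* are $f_n(t)=p_n(e^{-2\pi i(\tau+t)/N})$, where $\tau$ is independent and uniform on $\{0,\dots,n\}$. Parseval's identity gives $\mathbb E|f_n(t)|^2\le e^{4\pi|\mathrm{Im}\,t|}\,\mathbb E\|p_n\|^2$. The $f_n$ are therefore tight in the space of entire functions, and every limit in law is almost surely of exponential type.

We call the sequence *locally of minimum phase* if every such limit is, almost surely, either identically zero or free of zeros in $\mathrm{Im}\,t<0$. By Hurwitz's theorem this holds when $p_n\in\Omega_n$.

**Lemma 5.** *Let $p_n$ be locally of minimum phase, with $\mathbb E\|p_n\|^2\le1$. Let $\eta_n\to0^+$, and let $q_n\in\Omega_n$ satisfy $q_n(0)>0$ and $|q_n|^2=|p_n|^2+\eta_n$ on the circle. Then, for each fixed $\varepsilon>0$,*
$$\mathcal H(p_n+\varepsilon Z)\le\mathcal H(q_n+\varepsilon Z)+o(1).$$

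*Proof.* Let $(f,g)$ be a joint limit of the local fields $f_n,g_n$ of $p_n,q_n$. Then $|f|=|g|$ on the real axis, so $f(t)\overline{f(\bar t)}=g(t)\overline{g(\bar t)}$ everywhere. Unless both vanish identically, neither has zeros in $\mathrm{Im}\,t<0$, so they have the same zeros. Hadamard's theorem gives $f=e^{i(c+\nu t)}g$ with $c,\nu$ real. Hence, for fixed $L\ge2$,
$$\min_{c,\nu\in[0,2\pi]}\ \max_{j=0,\dots,L-1}|f_n(j)-e^{i(c+\nu j)}g_n(j)|\to0\quad\text{in probability.}$$

Divide the $N$ samples into blocks of length $L$, and call a block good if this minimum is at most $1/L$. By averaging, we can choose the starting point so that the expected fraction $\beta_n$ of samples outside good blocks tends to zero.

Let $T$ record which blocks are good, together with their $c,\nu$ rounded to multiples of $L^{-2}$. Then $H(T)\le CN(\log L)/L$. In sample coordinates we can write $p_n=\Phi_Tq_n+r$, with $\Phi_T$ diagonal and unitary, and with $|r|\le(1+|q_n|)/L$ on good blocks.

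Split the noise into independent parts, $\varepsilon Z=\varepsilon'Z_1+\sigma Z_2$. Then
$$I(p_n;p_n+\varepsilon Z)\le H(T)+I(q_n;q_n+\varepsilon'Z_1)+I(r;r+\sigma Z_2\mid T).$$
The last term is at most $\sum_j\mathbb E\log(1+\mathbb E[|r_j|^2\mid T]/\sigma^2)$. Good blocks contribute at most $CN/(L\sigma)^2$. The other samples contribute at most $CN\sqrt{\beta_n}/\sigma$, by $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality. By (4) and monotonicity in the noise level,
$$\mathcal H(p_n+\varepsilon Z)\le\mathcal H(q_n+\varepsilon Z)+\log\frac{\varepsilon^2}{\varepsilon^2-\sigma^2}+\frac{C\log L}L+\frac C{(L\sigma)^2}+o(1).$$
Let $n\to\infty$, then $L\to\infty$, then $\sigma\to0$. ∎

**Theorem 3.** *Let $p_n$ be locally of minimum phase, with $\mathbb E\|p_n\|^2\le1$. Suppose that, for some finite $\gamma$, $\liminf_n\mathcal H(p_n+\varepsilon Z)\ge-\gamma$ for every $\varepsilon>0$. Then $\limsup\kappa_n\le\gamma$ along the same sequence.*

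*Proof.* Pass to a subsequence on which $\kappa_n$ tends to its upper limit. The function $b_n(\eta)=\mathbb ER(|p_n|^2+\eta)/N$ is finite, increasing, and at most $\log(1+\eta)$.

Put $y=p_n+\sqrt\eta Z$. Given $p_n$, the mean of $|y|^2$ on the circle is $|p_n|^2+\eta$. By (6) and Jensen's inequality, $\mathbb ER(|y|^2)\le Nb_n(\eta)$. Lemma 3 and (4) then give
$$\liminf_nb_n(\eta)\ge-2(\gamma+\eta)-C .$$
On a further subsequence, $b_n(\eta)\to b(\eta)$ for all rational $\eta>0$, and $b(0^+)$ is finite. Choose $\eta_n\to0^+$ so slowly that $b_n(\eta_n)\to b(0^+)$, and let $q_n$ be as in Lemma 5.

For rational $\varepsilon$, the quantity $\delta$ of Lemma 4, computed for $q_n$, has upper limit at most $\delta_\varepsilon=C_0[b(2\varepsilon^2)-b(0^+)]$. Lemmas 4 and 5 give
$$-\gamma\le-\lim\kappa_n+\delta_\varepsilon+2\sqrt{\delta_\varepsilon}+2\log\big(\sqrt{1+\varepsilon^2}+\varepsilon\sqrt{\delta_\varepsilon}\big).$$
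The result follows because $\delta_\varepsilon\to0$ as $\varepsilon\to0$. ∎

**Theorem 4.** *The limit $\kappa=\lim\kappa_n$ exists, and $\kappa_-\le\kappa\le\kappa_+$.*

*Proof.* Let $\gamma=\liminf\kappa_n$, which is finite by Theorem 2. Choose $m=m(n)\to\infty$ with $m=o(n)$ and $\kappa_m\to\gamma$. Put $s=\lfloor\sqrt m\rfloor$, and regard $z^sZ_m^\Omega(z)$ as a signal of period $M=m+1+2s$.

Form an $N$-periodic function $F(t)$ by concatenating one period of each of $\lfloor N/M\rfloor$ independent copies, and padding with zero. Let $p_n$ interpolate $F$ at the integers. Then $\mathbb E\|p_n\|^2\le1$. Within a block, the noise has variance $\varepsilon^2/M\le\varepsilon^2/(m+1)$ per coefficient, so the block conveys at least $(m+1)(-\log\varepsilon^2-\kappa_m)$ nats. Hence $\liminf\mathcal H(p_n+\varepsilon Z)\ge-\gamma$.

We claim that the mean square difference between $F$ and its interpolant tends to zero. The law of $Z_m^\Omega$ is invariant under phase and time shifts, so its coefficients are centred and uncorrelated. It therefore suffices to consider one tone $e^{-2\pi ix_0t}$ on $[0,M)$, with $s/M\le x_0\le1-s/M$.

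The tone and its interpolant have the same power. At an in-band frequency $x$, their Fourier coefficients differ by the factor $2\pi i(x-x_0)/(e^{2\pi i(x-x_0)}-1)$. This factor tends to one uniformly on $|x-x_0|<s/M$. That range lies in the band and carries all but a fraction $O(1/s)$ of the power of the tone, which proves the claim.

The local fields of $p_n$ thus have the same limits as those of $z^sZ_m^\Omega$, which have no zeros in $\mathrm{Im}\,t<0$. Theorem 3 gives $\limsup\kappa_n\le\gamma$. The bounds are Theorems 1 and 2. ∎

## IV. Encoding information on minimum phase signals

The transmitter sends $p\in\Omega_n$ with $\mathbb E\|p\|^2\le1$. After an ideal optical filter the field is $y=p+S^{-1/2}Z$, where $S$ is the SNR. The capacities per complex degree of freedom, with coherent and with direct detection, are
$$C_n^{\rm c}(S)=\sup\frac{I(p;y)}N,\qquad C_n^{\rm d}(S)=\sup\frac{I(p;|y|^2)}N ,$$
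where $|y|^2$ is the whole intensity waveform. The output of an ideal KK receiver is a one-to-one function of this waveform. Hence $C_n^{\rm d}$ is also the capacity of a KK link with optimal decoding.

**Theorem 5.** *For both $C_n=C_n^{\rm c}$ and $C_n=C_n^{\rm d}$,*
$$\lim_{S\to\infty}\ \limsup_{n\to\infty}\ |C_n(S)-\log S+\kappa|=0 .$$

*Proof.* Since $C_n^{\rm d}\le C_n^{\rm c}$, we bound $C_n^{\rm c}$ from above and $C_n^{\rm d}$ from below.

If the upper bound failed, there would be $\gamma<\kappa$ and, along a sequence of $n$, values $S_n\to\infty$ and inputs $p_n$ with $\mathcal H(p_n+S_n^{-1/2}Z)\ge-\gamma$. By monotonicity in the noise level, Theorem 3 would apply and give $\kappa\le\gamma$, a contradiction.

For the lower bound take $p=Z_n^\Omega$ and $S>1$, so that $I(p;y)/N\ge\log S-\kappa_n$. As in [3], $y$ is determined by its intensity, by $n$ bits that tell which zeros lie inside the circle, and by $\varphi=\arg y(0)$.

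Given $p$ and $e^{-i\varphi}y$, the angle $\varphi$ has a von Mises law, with density at most $C(1+NS\|p\|\|y\|)$. It therefore conveys at most $\log(CNS)$ nats. The $n$ bits have entropy at most $nH_b(\mathbb EW/n)$, where $W$ is the number of zeros of $y$ in the disc. Thus
$$I(p;|y|^2)\ge I(p;y)-nH_b(\mathbb EW/n)-\log(CNS). \tag{8}$$

We compute $\mathbb EW$ by the usual method for Gaussian polynomials [15]. Fix $p$ and put $J=|p|^2$. On $|z|=r$ the noise variance is $v=\sum_{k=0}^nr^{2k}/(NS)$, and
$$\mathbb E\log|y|^2=\log v+\psi(|p|^2/v),\qquad x\psi'(x)=1-e^{-x}.$$
At $r=1$, the derivatives of $\log v$ and $\log(|p|^2/v)$ with respect to $\log r$ are $n$ and $-w_J$. Jensen's formula gives
$$2\,\mathbb E[W\mid p]=n-\langle(1-e^{-SJ})w_J\rangle=\langle w_Je^{-SJ}\rangle .$$

Separating the cases $J>S^{-1/2}$ and $J\le S^{-1/2}$ shows that
$$e^{-SJ}\le e^{-\sqrt S}+\frac{2\log(1+1/J)}{\log S}.$$
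We have $D(p\|Z)=N\kappa_n\le CN$, so (7) and Lemma 3 give $\mathbb E\langle w_J\log(1+1/J)\rangle\le CN$. Hence $\mathbb EW/n\le C/\log S$ uniformly in $n$, and (8) completes the proof. ∎

With unrestricted inputs, direct detection achieves at least $\log(1+S)-\log2$ in the limit of long period [3]. The values in the next section therefore give the following consequence.

**Corollary 1.** *For all sufficiently large $S$, in the limit of long period, the capacity with minimum phase inputs and direct detection is less than $1.75$ bits below $\log_2(1+S)$. It is more than $0.26$ bits below the capacity of the same receiver with unrestricted inputs.*

Minimum phase signals produce every strictly positive intensity profile, but in this regime they are not an optimal alphabet for direct detection.

## V. Numerical evaluation

In Theorem 1 we have, to five decimals, $\log A=1.05346$, $\log A_1=-0.19460$ and $H_b(4/3\pi)=0.68168$. Hence $\kappa_->0.8762$.

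In Theorem 2 the logarithm is $1.05849$, and the first three terms of the series are $0.13708$, $0.01015$ and $0.00214$. The remainder is at most
$$\sum_{k\ge4}\frac{2\zeta(8)}{(k-1)k(k+1)(k+2)(k+3)}=\frac{\zeta(8)}{720}<0.0014 .$$
Hence $\kappa_+<1.2093$. In bits,
$$1.26<\frac\kappa{\log2}<1.75 .$$
The corresponding power penalty at high SNR lies between $3.8$ and $5.3$ dB.

## VI. Time-frequency duality

If time and frequency are exchanged, the $a_k$ become the taps of a causal filter, and $Z$ becomes a Rayleigh multipath channel with $N$ independent taps of equal power. The mean density of the zeros of such channels is known [16]. Theorem 4 shows that the channel is of minimum phase, and so has a causal stable inverse, with probability $e^{-\kappa N+o(N)}$. For large $N$ this probability lies between $0.298^N$ and $0.417^N$.

## VII. Conclusions

Minimum phase signals fill an exponentially small fraction of the periodic band-limited signals of given power, with a rate between 1.26 and 1.75 bits per degree of freedom. With Gaussian noise added before detection, this rate is exactly their capacity loss for long periods and high SNR. In that limit the whole loss is due to the choice of alphabet, since detecting only the intensity costs nothing further. The exact value of the rate remains open.
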